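# Excitation and Measurement Order in Weighted Broyden Gradient Estimation for Real-Time Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Modifier adaptation steers a plant toward its optimum by correcting the gradients of an inaccurate model. In Directional Modifier Adaptation, the correction comes from a weighted Broyden estimator. It starts from the model gradient and absorbs past measurements in an unspecified order, each with the variance-minimizing weight. This paper asks how much of the model error can survive this procedure. The estimator is studied at a fixed operating point, with truncation error neglected.

Consider any fixed number $n\ge3$ of inputs and $N$ equally noisy measurements, whose directions are drawn independently from a density bounded above and away from zero. It is proven that reordering can preserve the model error in *exactly two* directions. As $N\to\infty$, the worst-case first singular value of the bias matrix tends to one, the second stays away from both zero and one, and the third tends to zero. For arbitrary deterministic directions, with noise variances bounded below, a necessary and sufficient condition is obtained for consistency after every restart. It involves the exponents 4 and 4/3 and is strictly stronger than the condition for least squares. The results are illustrated on two dither signals.

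## 1 Introduction

Real-Time Optimization (RTO) via Modifier Adaptation (MA) tolerates structural plant-model mismatch, provided that the plant gradients can be estimated (Marchetti et al., 2009). Since experiments are expensive, these estimates are often built from operating points that have already been visited.

Rodger and Chachuat (2011) used Broyden updates for this purpose. As part of Directional Modifier Adaptation (D-MA), Costello et al. (2014) attached a variance matrix to the estimate and gave each update the weight that minimizes the new variance. They described the estimator as statistically optimal and left its analysis to future work. Subsequent work on D-MA has refined the choice of privileged directions (Singhal et al., 2018).

The update is a relaxed Kaczmarz step, and similar weights are familiar in adaptive filtering (Mader et al., 2000). Marshall and Mickelin (2023) derived an optimal weight schedule for randomly selected measurements, while Wu et al. (2018) showed that one-step optimal weights can be short-sighted. For deterministic directions, least squares is consistent exactly when the smallest eigenvalue of the information matrix diverges (Drygas, 1976). For the stochastic-gradient weights, a nearly sharp condition-number threshold is known (Chen and Guo, 1986; Yao and Zhang, 2025). These results do not cover weights computed from a variance matrix that itself depends on the order of the data.

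Order is known to matter for unweighted projections (Oswald and Zhou, 2017; Tsipory et al., 2025). In particular, slowly turning projections can drag a vector along with almost no loss (Aharonov and Vardi, 1980), an effect that Evron et al. (2022) used to design hard data sets. We borrow this idea. Our main question, however, concerns generic data: *given many well-spread measurements, in how many directions can the order alone keep the model error alive?*

To our knowledge, the following results are new. In the first three, $n$ is fixed, the noise variances are equal, and the directions are independent with a density bounded above and away from zero. They hold with probability tending to one.

1. *One direction can survive intact.* If the measurements are sorted by a polar angle, the mean correction to one gradient component is $O(N^{-1/4})$.
2. *Two directions can survive in part.* For $n\ge3$, some order retains a fixed fraction of every error in a plane. No order retains nearly all of it.
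3. *Three directions cannot survive.* In every order, the third singular value of the bias matrix is $O(N^{-1/4}\ln N)$.
4. *Consistency is characterized exactly.* For any sequence of directions, with variances bounded below, consistency after every restart is equivalent to a condition on the data alone.

Section 2 recalls the estimator. Section 3 derives the consistency condition, and Section 4 treats the order of the measurements. Section 5 works through two examples, and Section 6 concludes.

## 2 Gradient Estimation via Weighted Broyden Updates

### 2.1 The estimator

Let $\gamma\in\mathbb R^n$, $n\ge2$, be the plant gradient at the current operating point $\bar u$. A past point $u_j$ provides the unit vector $v_j=(u_j-\bar u)/\|u_j-\bar u\|$ and the difference quotient

$$q_j=v_j^T\gamma+\xi_j,\qquad \mathbb E\,\xi_j=0,\qquad \operatorname{var}\xi_j=\sigma_j^2 .$$

As in Costello et al. (2014), truncation error is neglected. Only nearby points are used, so that $\sigma_j\ge\sigma_{\min}>0$. The directions and their order are assumed not to depend on the noise.

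**Algorithm: Weighted Broyden estimator (Costello et al., 2014)**

**Initialize** $\hat\gamma_0$ with the model gradient, and choose $\Sigma_0\succ0$.

**for** $j=1\to N$

1. Compute $a_j=v_j^T\Sigma_{j-1}v_j$, $\ \kappa_j=a_j/(a_j+\sigma_j^2)$ and $A_j=I-\kappa_jv_jv_j^T$.
2. Set $\hat\gamma_j=\hat\gamma_{j-1}+\kappa_j(q_j-v_j^T\hat\gamma_{j-1})v_j$.
3. Set $\Sigma_j=A_j\Sigma_{j-1}A_j+\kappa_j^2\sigma_j^2v_jv_j^T$.

**end**

**Definition 2.1** (Bias Matrix). *The bias matrix is $\Phi_N=A_N\cdots A_1$. Averaging over the noise gives*

$$\mathbb E\,\hat\gamma_N-\gamma=\Phi_N(\hat\gamma_0-\gamma).\tag{2.1}$$

The matrix $\Sigma_N$ is the true error variance if the initial error has variance $\Sigma_0$ and all errors are uncorrelated. This fails when the quotients share one measurement at $\bar u$. Equation (2.1) holds regardless of such correlation.

### 2.2 Basic properties

Write $T_0=\operatorname{tr}\Sigma_0$ and $\lambda_0=\lambda_{\min}(\Sigma_0)$. The first two properties follow by expanding Step 3.

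**Property 2.1.** *The decrease of the trace is*

$$D_j:=\operatorname{tr}\Sigma_{j-1}-\operatorname{tr}\Sigma_j=\kappa_ja_j=\kappa_j^2(a_j+\sigma_j^2).$$

*Hence $\sum_jD_j\le T_0$, $\ a_j\le T_0$ and $\kappa_j\sigma_j\le D_j^{1/2}$. Also, $v_j^T\Sigma_jv_j=\kappa_j\sigma_j^2$.*

**Property 2.2.** *The singular values of $A_j$ lie in $[\sigma_j^2/(\sigma_j^2+T_0),\,1]$. If $\Psi=A_j\cdots A_{p+1}$, then $\Psi\Sigma_p\Psi^T\preceq\Sigma_j$.*

When all $\sigma_j$ equal $\sigma$, dividing $\Sigma_0$ and $\sigma^2$ by $\sigma^2$ leaves the weights unchanged. In proofs for that case we take $\sigma=1$.

**Property 2.3.** *Let $\sigma=1$, let $f_1,\dots,f_p$ be orthonormal, and let $\alpha_i=f_i^T\Sigma f_i$, where $\Sigma\succeq0$ is the current variance. Processing each $f_i$ exactly $m$ times produces the transition matrix and variance*

$$\Psi=I-\sum_i\frac{m\alpha_i}{1+m\alpha_i}f_if_i^T,\qquad \Sigma'=\Psi\Sigma\Psi+\sum_i\frac{m\alpha_i^2}{(1+m\alpha_i)^2}f_if_i^T .$$

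Indeed, an update along $f_i$ changes the variance $\alpha$ in that direction to $\alpha/(1+\alpha)$, and leaves the variance in every orthogonal direction unchanged.

## 3 Consistency of the Estimator

### 3.1 Basic idea

Each update moves the error along $v_j$. An error that is nearly orthogonal to $v_j$ is therefore turned more than it is shortened, and it may remain nearly orthogonal to the next direction. The following lemma turns any path with this behavior into a lower bound on the bias. The path need not be a trajectory of the estimator.

**Lemma 3.1** (Path Inequality). *For any vectors $x_0,\dots,x_N$ and scalars $t_1,\dots,t_N$, define*

$$y_j=v_j^Tx_{j-1},\quad r_j=x_j-x_{j-1}+t_jv_j,\quad Y=\sum_j\frac{y_j^4}{\sigma_j^2},\quad X=\sum_j\sigma_j^{2/3}|t_j|^{4/3}.$$

*Then*

$$\|\Phi_N^Tx_N-x_0\|\le\lambda_0^{-1/2}\left(T_0^{3/4}Y^{1/4}+T_0^{1/4}X^{3/4}\right)+\sum_j\|r_j\|.\tag{3.1}$$

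*Proof.* Since $\Phi_j^T=\Phi_{j-1}^TA_j$,

$$\Phi_j^Tx_j-\Phi_{j-1}^Tx_{j-1}=-\kappa_jy_j\Phi_{j-1}^Tv_j-t_j\Phi_j^Tv_j+\Phi_j^Tr_j .$$

Properties 2.1 and 2.2 give $\|\Phi_j\|\le1$ and

$$\lambda_0^{1/2}\kappa_j\|\Phi_{j-1}^Tv_j\|\le\kappa_ja_j^{1/2}\le D_j^{3/4}\sigma_j^{-1/2},\qquad \lambda_0^{1/2}\|\Phi_j^Tv_j\|\le\kappa_j^{1/2}\sigma_j\le D_j^{1/4}\sigma_j^{1/2}.$$

Sum over $j$, apply Hölder's inequality with exponents 4 and 4/3, and use $\sum D_j\le T_0$. □

### 3.2 An exact excitation condition

Fix an infinite sequence $(v_j,\sigma_j)$ with $\sigma_j\ge\sigma_{\min}$. In RTO the estimator is regularly re-initialized and old data are discarded, so we ask that it work from every starting index.

**Definition 3.1** (Consistency). *The estimator is consistent if, for every $m\ge0$, its variance matrix tends to zero when it is started from $\Sigma_0$ on the data $j>m$.*

**Definition 3.2** (Escape Path). *An escape path is a sequence $x_j=x_{j-1}-t_jv_j$ that does not tend to zero and satisfies*

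$$\sum_{j\ge1}\left(\frac{(v_j^Tx_{j-1})^4}{\sigma_j^2}+\sigma_j^{2/3}|t_j|^{4/3}\right)<\infty.\tag{3.2}$$

The norm of an escape path has a positive limit. To see this, note that $\|x_j\|^2-\|x_{j-1}\|^2=-2t_jy_j+t_j^2$. The first term is summable by Hölder's inequality, and the second because $\sum|t_j|^{4/3}<\infty$.

**Theorem 3.1** (Necessary and Sufficient Excitation). *For every $\Sigma_0\succ0$, the following are equivalent:*

1. *The estimator is consistent.*
2. *The bias matrix tends to zero from every starting index.*
3. *There is no escape path.*

*Proof.* Statement 1 implies Statement 2 by Property 2.2.

Suppose that an escape path exists, and apply Lemma 3.1 to the data $j>m$, with $r_j=0$. For large $m$, the right side of (3.1) is below $\|x_m\|/2$ for all $N$. The bias matrix $\Phi$ of the run from $m$ to $N$ then satisfies $\|\Phi\|\,\|x_N\|\ge\|x_m\|/2$. Since $x_N$ is bounded, Statement 2 fails. Thus Statement 2 implies Statement 3.

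Now assume Statement 3 and consider the run started at $m$. Fix $p\ge m$ and a vector $x$. Let $\Psi_j=A_j\cdots A_{p+1}$, and set $x_j=x$ for $j\le p$ and $x_j=\Psi_jx$ for $j>p$. For $j>p$, this path has $t_j=\kappa_jy_j$.

Since $\Sigma_p\succ0$, we have $xx^T\preceq C\Sigma_p$ for some $C$. Property 2.2 then gives $y_j^2\le Ca_j$ for $j>p$, so that

$$\frac{y_j^4}{\sigma_j^2}\le C^2\Big(1+\frac{T_0}{\sigma_{\min}^2}\Big)D_j,\qquad \sigma_j^{2/3}|t_j|^{4/3}\le (C\kappa_j\sigma_jD_j)^{2/3}\le C^{2/3}D_j .$$

Hence (3.2) holds, and Statement 3 forces $x_j\to0$. As $x$ is arbitrary, $\Psi_N\to0$. Finally,

$$\operatorname{tr}\Sigma_N\le\operatorname{tr}(\Psi_N\Sigma_p\Psi_N^T)+\sum_{j>p}\kappa_j^2\sigma_j^2\le o(1)+\sum_{j>p}D_j .$$

Letting $N\to\infty$ and then $p\to\infty$ proves Statement 1. □

For comparison, least squares fails exactly when some *fixed* $x\ne0$ satisfies $\sum(v_j^Tx)^2/\sigma_j^2<\infty$. In (3.2), the square becomes a fourth power and the vector is allowed to move.

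### 3.3 A sharp eigenvalue test

Excitation is usually specified through information matrices over successive windows. Theorem 3.1 yields the best possible condition of this type.

**Corollary 3.1** (Window Test). *Let the variances be equal. Split the data into consecutive windows of lengths $L_i$, and suppose that $\sum v_jv_j^T\succeq G_iI$ on window $i$, with $G_i\ge0$. The estimator is consistent if*

$$\sum_i\frac{\min(G_i^2,\,G_i^{2/3})}{L_i}=\infty.\tag{3.3}$$

*Conversely, there is $c_n>0$ such that, whenever $L_i\ge n$, $\ 0<G_i\le c_nL_i$ and the series converges, the estimator is inconsistent for some data satisfying these window bounds.*

*Proof.* Suppose that an escape path exists, scaled so that eventually $\|x_j\|\ge1$. Let $x$ be its value on entering a late window $i$, and let $X_i,Y_i$ be the sums of Lemma 3.1 over that window. There $|v_j^Tx|\le|y_j|+\sum_l|t_l|$, where $l$ runs over the window. By Hölder's inequality,

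$$G_i^{1/2}\le(L_iY_i)^{1/4}+(L_iX_i)^{3/4}.$$

Thus $X_i+Y_i\ge\min(G_i^2,G_i^{2/3})/(16L_i)$, and (3.3) contradicts (3.2).

For the converse, fill window $i$ with $\lfloor L_i/n\rfloor$ copies of each coordinate vector $e_3,\dots,e_n$. For the remaining $L\ge2L_i/n$ directions take

$$e_1\cos\alpha_l+e_2\sin\alpha_l,\qquad \alpha_l=\frac{\varepsilon_i}{L}\min(l,L-l),\qquad l=1,\dots,L,$$

with $\varepsilon_i\le1$. Their planar information matrix has trace $L$ and determinant $\sum_{l<l'}\sin^2(\alpha_l-\alpha_{l'})\ge cL^2\varepsilon_i^2$. The window bound therefore holds with $\varepsilon_i^2=CG_i/L_i$, provided that $c_n$ is small.

Start a path at $e_2$ and continue it as follows.

- If $G_i\le1$, take $t_j=0$. The window contributes at most $L\varepsilon_i^4=O(G_i^2/L_i)$ to (3.2).
- If $G_i>1$, take $t_j=y_j$, which projects the path orthogonally to each direction in turn. Then $|t_j|=|y_j|\le\varepsilon_i/L$, and the window contributes at most $2L(\varepsilon_i/L)^{4/3}=O(G_i^{2/3}/L_i)$.

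In both cases the path leaves the window as a multiple of $e_2$. Each projection multiplies its norm by the cosine of the angle increment. These increments are at most $1/2$ and are square-summable, so the norm has a positive limit. This is an escape path. □

Least squares only needs $\sum G_i=\infty$. For well-conditioned windows, with $G_i$ proportional to $L_i$, Condition (3.3) reads $\sum L_i^{-1/3}=\infty$. Thus, putting *more* data in each window can destroy consistency.

## 4 Effect of the Measurement Order

Throughout this section, the variances are equal. The directions $v_1,\dots,v_N$ are independent, with a common density on the unit sphere that is bounded above and away from zero. The dimension and $\Sigma_0$ are fixed. "With high probability" means with probability tending to one as $N\to\infty$.

Constants $c,C>0$ may depend on $n$, the density bounds and $\Sigma_0/\sigma^2$. We write $P_E$ for the orthogonal projector onto $E$. With $s_1\ge s_2\ge\cdots$ denoting singular values, define, separately for each $k$,

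$$s_k^*=\max_{\text{orders of the }N\text{ measurements}}s_k(\Phi_N).$$

### 4.1 Random order

We first record a case in which the estimator is indeed asymptotically optimal. The calculation is essentially that of Marshall and Mickelin (2023).

**Proposition 4.1** (Efficiency in Random Order). *If the directions are uniform and are processed as drawn, then $N\,\mathbb E\operatorname{tr}\Sigma_N\to n^2\sigma^2$, which is also the least-squares limit.*

*Proof.* Let $m_j=\mathbb E\operatorname{tr}\Sigma_j$, so that $\mathbb Ea_j=m_{j-1}/n$. Jensen's inequality applied to $D_j=a_j^2/(a_j+1)$ gives

$$\frac1{m_j}\ge\frac1{m_{j-1}}+\frac1{n(m_{j-1}+n)}.$$

Hence $m_N\to0$ and $\limsup Nm_N\le n^2$. By the Gauss–Markov theorem, $\Sigma_N$ dominates the least-squares variance $(\Sigma_0^{-1}+\sum v_jv_j^T)^{-1}$, whose trace is at least $n^2/(\operatorname{tr}\Sigma_0^{-1}+N)$. □

### 4.2 Preserving one direction

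Let $d\in\{2,3\}$ with $d\le n$, and identify $\mathbb R^d$ with the first $d$ coordinates. Write each direction as $v=\rho w+z$, where $\rho\ge0$, $w$ is a unit vector in $\mathbb R^d$, and $z\perp\mathbb R^d$.

**Definition 4.1** (Cluster). *Fix $\mu\in(0,1]$. A set of directions is an $(h,M)$-cluster, with center a unit vector $o\in\mathbb R^d$, if:*

- *it has at most $M/\mu$ members, each with $\|w-o\|\le h$;*
- *the unit vectors $\zeta=\rho o+z$ satisfy $\sum\zeta\zeta^T\succeq\mu MI$ on $\operatorname{span}(o)\oplus(\mathbb R^d)^\perp$.*

We group the directions by the position of $w$, using two kinds of cells.

- For $d=2$, cut the circle into $K=\lceil\sqrt N\rceil$ equal arcs, starting at $e_1$. Set $h=2\pi/K$ and $M=N/K$. The center $o_i$ of arc $i$ is taken to be its endpoint, at angle $ih$.
- For $d=3$, cut each face of $[-1,1]^3$ into $Q\times Q$ squares, and project the squares and their midpoints radially onto the sphere. Set $h=2/Q$ and $M=Nh^2$. This projection does not increase distances.

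**Lemma 4.1** (Occupancy). *There is $\mu>0$, depending only on $n$ and the density bounds, such that with high probability the data in each arc, and in each cell with $Q\le N^{1/3}$, form an $(h,M)$-cluster. This remains true after deleting any set of at most $N^{1/10}$ directions.*

*Proof.* Each cell has uniform measure within absolute constant factors of $M/N$. Under the uniform law, $w$ is independent of $(\rho,z)$, whose second-moment matrix is $\operatorname{diag}(d/n,1/n,\dots,1/n)$. By the density bounds, the expected count in a cell is at most $CM$, and the expectation of $\sum\zeta\zeta^T$ is at least $cMI$.

The count and the matrix entries are sums of independent variables bounded by one, with total variance $O(M)$. Moreover, $M\ge N^{1/3}$ for large $N$. For fixed $\epsilon>0$, Bernstein's inequality bounds the probability of a deviation $\epsilon M$ by $2e^{-c_\epsilon N^{1/3}}$. There are polynomially many cells, and the deletions change each quantity by $o(M)$. □

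**Lemma 4.2** (Sweep). *Process $K$ consecutive $(h,M)$-clusters, in any order within each cluster. Suppose that their centers satisfy $\|o_i-o_{i-1}\|\le h$, for some initial unit vector $o_0\in\mathbb R^d$. Let the initial variance have trace $T$ and smallest eigenvalue $\lambda>0$. Let $\Psi$ be the transition matrix, and $R=(I-o_Ko_K^T)\cdots(I-o_1o_1^T)$. Then every unit $x\in\mathbb R^d$ orthogonal to $o_0$ satisfies*

$$\|\Psi^TRx-x\|\le C_\mu\left[\frac{h}{\sqrt\lambda}\left(T^{3/4}K^{1/4}M^{1/4}+T^{1/4}K^{3/4}M^{-1/4}\right)+Kh^2\right],\tag{4.1}$$

*where $C_\mu$ depends only on $\mu$.*

*Proof.* Set $x^{(0)}=x$ and $x^{(i)}=(I-o_io_i^T)x^{(i-1)}$. These vectors lie in $\mathbb R^d$ and have norm at most one. Since $x^{(i-1)}\perp o_{i-1}$, we have $|o_i^Tx^{(i-1)}|\le h$.

In cluster $i$, let $G=\sum\zeta_j\zeta_j^T$, inverted on its range, and define

$$t_j=(o_i^Tx^{(i-1)})\,\zeta_j^TG^{-1}o_i,\qquad x_j=x_{j-1}-t_j\zeta_j .$$

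Then $\sum t_j\zeta_j=(o_i^Tx^{(i-1)})o_i$, so the path runs from $x^{(i-1)}$ to $x^{(i)}$. Also $|t_j|\le h/(\mu M)$, and the $|t_j|$ sum to at most $h/\mu^2$ over the cluster. Because $\|v_j-\zeta_j\|\le h$,

$$\|r_j\|\le h|t_j|,\qquad |y_j|\le|\zeta_j^Tx^{(i-1)}|+h+h/\mu^2\le3h/\mu^2 .$$

Up to factors depending on $\mu$, this gives $Y\le KMh^4$, $\ X\le Kh^{4/3}M^{-1/3}$ and $\sum\|r_j\|\le Kh^2$. The path ends at $Rx$, so Lemma 3.1 yields (4.1). □

**Theorem 4.1** (Failure of the Sorted Order). *Sort the measurements by their polar angle in the $(e_1,e_2)$-plane. With high probability,*

$$\|\Phi_N^Te_2-e_2\|\le CN^{-1/4}.$$

*In particular, $1-CN^{-1/4}\le s_1^*\le1$.*

*Proof.* The sorted order visits the arcs consecutively. Apply Lemma 4.2 with $d=2$, $o_0=e_1$ and $x=e_2$. Since $K$, $M$ and $1/h$ are all of order $\sqrt N$, the bound (4.1) is $O(N^{-1/4})$. Finally, $Re_2=(\cos h)^Ke_2=(1-O(N^{-1/2}))e_2$. □

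By (2.1), the unfiltered gradient modifier $\hat\gamma_N-\hat\gamma_0$ has mean $(I-\Phi_N)(\gamma-\hat\gamma_0)$. Its $e_2$-component therefore tends to zero, whatever the plant gradient is.

### 4.3 Preserving two directions

To preserve a plane, we sweep a two-dimensional sphere. At the best cell size, the bound (4.1) for the whole sphere is of order one, so it no longer gives a conclusion. We therefore sweep small regions separately. Between regions, a bounded number of measurements is used to recondition the variance and reposition the plane.

**Lemma 4.3** (Steering). *Let $\sigma=1$ and $0<T_-\le T_0$. There are an integer $B$ and numbers $\eta,\tau>0$ with the following property. For every $\Sigma\succeq0$ with $T_-\le\operatorname{tr}\Sigma\le T_0$, and any two planes $E,F$ through the origin, there is a list of at most $B$ directions such that processing any list within $\eta$ of it, term by term, gives a transition matrix $\Psi$ and variance $\Sigma'$ with*

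$$\operatorname{tr}\Sigma'>\tau,\qquad \lambda_{\min}(\Sigma')>\frac{\operatorname{tr}\Sigma'}{3n},\qquad \|P_{\Psi E}-P_F\|<\frac14.\tag{4.2}$$

*Proof.* By the Schur–Horn theorem, there is an orthonormal basis in which all diagonal entries of $\Sigma$ equal $\alpha=\operatorname{tr}\Sigma/n$. Process each basis vector $m\ge1/\alpha$ times. By Property 2.3, the transition matrix is the scalar $(1+m\alpha)^{-1}I$, and

$$\lambda_{\min}(\Sigma')\ge\frac{m\alpha^2}{(1+m\alpha)^2}\ge\frac{\operatorname{tr}\Sigma'}{2n}>0 .$$

Call this operation a *reset*. It moves no subspace.

Fix $(\Sigma,E,F)$ and perform a reset, after which the variance remains positive definite. Choose a plane $H$ such that $P_H$ is injective on $E$ and $P_F$ is injective on $H$. A generic plane will do.

Process an orthonormal basis of $H^\perp$ many times. By Property 2.3 the transition matrix tends to $P_H$, so the image of $E$ tends to $H$. Stop once $P_F$ is injective on that image. Repeat with $F^\perp$ until the image is within $1/8$ of $F$, and finish with a reset. This gives (4.2) for some $\tau>0$.

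Every $A_j$ is invertible, so the quantities in (4.2) depend continuously on $(\Sigma,E,F)$ and on the list. The strict inequalities thus persist under small changes of both. The set of triples is compact, and a finite subcover provides uniform $B$, $\eta$ and $\tau$. □

**Theorem 4.2** (Survival of a Plane). *Let $n\ge3$. There is $c>0$ such that, with high probability, for every plane $E_0$ some order gives $\|\Phi_Ne\|\ge c\|e\|$ for all $e\in E_0$. In particular, $s_2^*\ge c$.*

*Proof.* Take $d=3$ and cut each face of the cube into $b\times b$ regions.

*Sweeping one region.* Suppose that the current variance has trace $T$ and smallest eigenvalue at least $T/(3n)$, where $T\le T_0$ is bounded below independently of $N$. Cut the region into $g\times g$ cells, with $g=\lceil(TN)^{1/4}/b\rceil$. For large $N$, we have $Q=bg\le N^{1/3}$ and $1\le h(TN)^{1/4}\le2$.

Visit the cells row by row in alternating directions, as in the strip tours of Few (1955). Start at a fixed corner of the region, whose radial projection is $o_0$. With $K=g^2=4/(bh)^2$ and $M=Nh^2$, the right side of (4.1) is at most

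$$C'\left[h(TN)^{1/4}b^{-1/2}+\frac{b^{-3/2}}{h(TN)^{1/4}}+b^{-2}\right]\le4C'b^{-1/2}.$$

Here $C'$ depends only on $n$ and $\mu$, and not on $T$. Fix $b$ so that this bound is at most $1/4$, and let $J=6b^2$ be the number of regions.

*Reserving measurements.* Set $T^{(0)}=T_0$. For $l=1,\dots,J$, let $B_l,\eta_l,\tau_l$ be given by Lemma 4.3 with $T_-=T^{(l-1)}$, and set $T^{(l)}=\tau_l/(12n)$.

Partition the unit sphere of $\mathbb R^n$ into finitely many sets of positive measure and diameter below $\min_l\eta_l$. With high probability each contains at least $\sum_lB_l$ directions, and we reserve that many from each. The total number $N_0$ reserved does not depend on $N$, so Lemma 4.1 applies to the remaining data.

*Constructing the order.* Suppose that the trace is at least $T^{(l-1)}$ before region $l$. Let $F=\mathbb R^3\cap o_0^\perp$, where $o_0$ is the starting corner of that region. Using unused reserved directions, steer the current image of $E_0$ to a plane $E$ so that (4.2) holds. Then sweep the unreserved data of the region, with transition matrix $\Psi$.

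For a unit vector $e\in E$, we have $\|P_Fe\|\ge3/4$. With $x=P_Fe/\|P_Fe\|$, it follows that

$$\|\Psi e\|\ge e^T\Psi^TRx\ge e^Tx-\tfrac14\ge\tfrac12 .$$

By Property 2.2, the new trace is at least $\tfrac14\cdot\tau_l/(3n)=T^{(l)}$, so the construction continues.

After the last region, process the leftover reserved directions. Every measurement has now been used exactly once. Each reserved direction shrinks any vector by a factor of at most $1+T_0$. The claim therefore holds with $c=2^{-J}(1+T_0)^{-N_0}$. □

### 4.4 Limits on what can be preserved

A surviving subspace must be nearly orthogonal to most directions at the moment they are processed, and it can only travel a limited distance. In dimension three these requirements are incompatible.

**Theorem 4.3** (No Third Direction). *Let $n\ge3$. With high probability,*

$$s_2^*\le1-c\qquad\text{and}\qquad s_3^*\le CN^{-1/4}\ln N .$$

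*Proof.* Let $k\in\{2,3\}$. For a fixed $k$-dimensional subspace $E$, the density bound gives $\Pr(\|P_Ev\|\le r)\le Cr^k$. With high probability,

$$\#\{j:\|P_Ev_j\|\le r\}\le CNr^k\quad\text{for all such }E\text{ and all }r\ge N^{-0.3}.\tag{4.3}$$

To see this, take an $N^{-0.3}$-net of the subspaces, which has polynomial size, and dyadic values of $r$. Since $Nr^k\ge N^{0.1}$, Chernoff's inequality and a union bound apply. Passing to general $E$ and $r$ only changes $C$. The rest of the proof is deterministic.

Suppose that some order gives $s_k(\Phi_N)\ge\delta$, with $0<\delta<1$, and number the data in that order. Choose a $k$-dimensional subspace $E_0$ on which $\|\Phi_Ne\|\ge\delta\|e\|$. The same inequality holds for every $\Phi_j$, because the $A_j$ are contractions. Set

$$E_j=\Phi_jE_0,\qquad p_j=\|P_{E_{j-1}}v_j\|,\qquad \Lambda=2k\ln(1/\delta).$$

On $E_{j-1}$, the map $A_j$ multiplies squared $k$-volume by $1-\kappa_j(2-\kappa_j)p_j^2\le e^{-\kappa_jp_j^2}$. The product of these factors is at least $\delta^{2k}$, so

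$$\sum_j\kappa_jp_j^2\le\Lambda.\tag{4.4}$$

Next, $\|\Phi_{j-1}^Tv_j\|\ge\delta p_j$, as is seen by testing against the unit vector of $E_0$ that $\Phi_{j-1}$ maps along $P_{E_{j-1}}v_j$. Property 2.2 gives $a_j\ge\lambda_0\delta^2p_j^2$. Thus $\kappa_j\ge\delta^2p_j^2/C_1$, with $C_1=(1+T_0)/\lambda_0$. By (4.4), $\sum p_j^4\le C_1\Lambda/\delta^2$, and at least $N/2$ indices satisfy

$$p_j\le\eta:=\left(\frac{2C_1\Lambda}{\delta^2N}\right)^{1/4}.$$

The map $A_j$ moves each unit vector of $E_{j-1}$ by at most $\kappa_jp_j$. The subspaces have equal dimension, so $\|P_{E_j}-P_{E_{j-1}}\|\le\kappa_jp_j$. Since $\sum\kappa_j^2\le T_0$, the total distance traveled is

$$\ell\le\Big(\sum\kappa_jp_j^2\Big)^{1/2}\Big(\sum\kappa_j\Big)^{1/2}\le\Lambda^{1/2}(NT_0)^{1/4}.$$

Consequently, every $E_j$ is within $\eta$ of one of at most $1+\ell/\eta$ subspaces. At least $N/2$ directions have a projection of norm at most $2\eta$ on one of these subspaces. If $\eta\ge N^{-0.3}$, then (4.3) implies

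$$1\le C_2\left(\eta^k+\Lambda^{1/2}N^{1/4}\eta^{k-1}\right),\tag{4.5}$$

with $C_2$ independent of $\delta$ and of the order.

For $k=2$ and fixed $\delta$, the right side tends to a constant times $\Lambda^{3/4}\delta^{-1/2}$. This is below one when $\delta$ is close to one. For $k=3$, take $\delta=C_3N^{-1/4}\ln N$. Then $\Lambda\le\frac32\ln N$, and the right side is at most $o(1)+C/C_3$, which is below one for large $C_3$. In both cases $\eta\ge N^{-0.3}$ for large $N$, so (4.5) is contradicted. □

Together, Theorems 4.1–4.3 answer the question of Section 1. For every fixed $n\ge3$, with high probability,

$$s_1^*=1-o(1),\qquad c\le s_2^*\le1-c,\qquad s_3^*=o(1).$$

## 5 Analytical Case Study

Both examples have two inputs and equal noise variances.

### 5.1 A rotating dither

Let the probing points circle the operating point at decreasing speed:

$$v_j=(\cos j^\beta,\ \sin j^\beta)^T,\qquad 0<\beta<1 .$$

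The angles are equidistributed by Fejér's theorem, so $N^{-1}\sum v_jv_j^T\to I/2$. Least squares therefore has variance $O(1/N)$ for every $\beta$. The plain weights $\kappa_j=1/(j+1)$ also remove the bias. They do so whenever the condition number of $\sum_{j\le N}v_jv_j^T$ is $O((\ln N)^\alpha)$ with $\alpha<1$ (Yao and Zhang, 2025, Theorem 6).

In contrast, *the variance-minimizing weights are consistent, in the sense of Definition 3.1, if and only if $\beta\ge1/4$.*

For $\beta\ge1/4$, take successive half-turns as windows. For large $i$, both $L_i$ and $G_i$ are of order $i^{1/\beta-1}$, and (3.3) holds.

For $\beta<1/4$, start with $x_0\perp v_1$ and take $t_j=y_j$. The angle increments are $O(j^{\beta-1})$, and their $4/3$-powers are summable. As in Corollary 3.1, this gives an escape path.

### 5.2 A narrow dither

Suppose that half of the directions equal $(\cos\varepsilon,\sin\varepsilon)^T$ and half equal $(\cos\varepsilon,-\sin\varepsilon)^T$, with $0<\varepsilon\le\pi/4$ and $\Sigma_0=\tau I$. Lemma 3.1 with the constant path $e_2$ gives

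$$\|\Phi_N^Te_2-e_2\|\le(8\tau N\varepsilon^4/\sigma^2)^{1/4}.$$

In *every* order, reaching $\|\Phi_N\|\le1/2$ thus requires $N\ge\sigma^2/(128\tau\varepsilon^4)$. Least squares with the same initial variance needs only $N\ge\sigma^2/(\tau\sin^2\varepsilon)$.

### 5.3 Consequences for implementation

Proposition 4.1 supports shuffling well-spread measurements, but the narrow dither shows that shuffling is not enough in general. A classical remedy is to replace the gain $\kappa_jv_j$ by $\Sigma_{j-1}v_j/(a_j+\sigma_j^2)$, with the corresponding variance update. This is recursive least squares, which costs the same $O(n^2)$ operations per step and does not depend on the order.

The Broyden gain is the orthogonal projection of this gain onto $v_j$. The failures described above are the price of that projection.

## 6 Conclusions

Each step of the weighted Broyden estimator uses an optimal weight, yet the outcome depends strongly on the order of the steps. Uniformly distributed, equally noisy measurements are used with asymptotically full efficiency in random order. The same measurements, sorted by angle, leave one gradient component uncorrected. With any fixed number of inputs $n\ge3$, the worst order preserves a fixed fraction of the model error in two directions, and no order does so in three. For general data, consistency after every restart holds exactly when there is no escape path.

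Several questions remain. The constant in Theorem 4.2 comes from a compactness argument and is not explicit, and the rates in Theorems 4.1 and 4.3 are not claimed to be optimal. The analysis also concerns a fixed operating point. It would be useful to know whether the excitation reward of dual D-MA rules out escape paths in closed loop.
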